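# Constant Regret in General Games, Independent of the Number and Size of the Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic uncoupled dynamics for multi-player general-sum games under which the $i$th player, who has $n_i$ actions, has regret $\tilde O(\sqrt i\cdot\log n_i)$ at all times. Neither this bound nor the player's update rule depends on the horizon $T$, on the number of players $m$, or on the other players' numbers of actions. Daskalakis, Fishelson and Golowich proved the bound $O(m\log n_i\log^4T)$, and the best horizon-free bound known is $O(\sqrt m\log n)$, where $n=\max_k n_k$.

A second tuning of our dynamics gives every player regret $O(\kappa\log n\cdot\log(2m/\kappa^2))$, where $\kappa\le\sqrt m$ measures the regularity of the losses. This is never worse than $O(\sqrt m\log n)$. It is exponentially better in $m$ for single-item auctions, games with interactions of bounded order, and games computed by small constant-depth circuits. The same analysis shows that Optimistic Hedge has regret $O(\kappa\log n_i\log T)$.

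## 1 Introduction

A learner facing arbitrary losses can guarantee regret of order $\sqrt T$ and no less [CL06]. In a repeated game the losses are produced by other learners, and optimistic algorithms [RS13] can exploit this. In general-sum games they were shown to have regret $O(T^{1/4})$ [SALS15], and $O(T^{1/6})$ for two players [CP20]. Daskalakis, Fishelson and Golowich [DFG21] then proved that if all $m$ players run Optimistic Hedge, player $i$ has regret $O(m\log n_i\log^4T)$. Modified dynamics reduced the dependence on the horizon to $\log T$ [FAL+22, SPF25] and then removed it [LFO26, ALM26]. The best bound now known is $O(\sqrt m\log n)$ [SP26, HL26].

The horizon-free bounds charge each player for the size of the whole game. The guarantee of a player with two actions deteriorates when an opponent acquires more actions. This does not happen in [DFG21], so none of these bounds implies theirs for all values of the parameters. Moreover, the strongest bounds of either kind deteriorate polynomially as players are added.

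We show that a player's regret can be bounded with no reference to the rest of the game.

**Table 1.** Individual regret in self-play. The notation $\tilde O$ hides only powers of $\log(2i\log n_i)$, and $\psi(J)=(J+1)\log^2(J+2)$. Every game is $\sqrt m$-regular (Definition 2.1).

| Algorithm | Setting | Regret of player $i$ |
|---|---|---|
| Optimistic Hedge [DFG21] | all games | $O(m\log n_i\log^4T)$ |
| Optimistic Hedge [Ha26b] | all games | $O(\sqrt m\log n\log T)$ |
| ECHO-OFTRL [LFO26] | all games | $O(m^{21}\log^4n)$ |
| HOOD [ALM26] | all games | $O(m^3\log^2n)$ |
| MORM [SP26], CAOH [HL26] | all games | $O(\sqrt m\log n)$ |
| Rule (1), **Corollary 3.3(i)** | all games | $\tilde O(\sqrt i\log n_i)$ |
| Rule (1), **Corollary 3.3(ii)** | all games | $O(\sqrt m\log n_i\cdot\psi(\log\log n_i))$ |
| Rule (1), **Corollary 3.3(iii)** | $\kappa$-regular | $O(\kappa\log n\cdot\log(2m/\kappa^2))$ |
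| Optimistic Hedge, **Theorem 3.4** | $\kappa$-regular | $O(\kappa\log n_i\log T)$ |

**Theorem 1.1** (Abbreviated version of Theorem 3.1 and Corollary 3.3). *There is a deterministic learning rule, using only the player's own loss vectors and $O(n_i)$ operations per round, with the following guarantees at every time $T$.*

1. *Number the players of a finite game in any order, and let player $i$ tune the rule using only $i$ and $n_i$. Then player $i$ has regret $\tilde O(\sqrt i\log n_i)$.*
2. *In a $\kappa$-regular game with $\kappa\le\sqrt m$, a common tuning gives every player regret $O(\kappa\log n\cdot\log(2m/\kappa^2))$.*

For example, if the first player has two actions, its regret is at most one absolute constant in every finite game. The second statement gives convergence to coarse correlated equilibrium at rate $O(\log n\log m/T)$ in first-price and second-price auctions, and in all games whose losses are sums of terms involving boundedly many players. The general bounds give $O(\sqrt m\log n/T)$ in these games.

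For the worst-off player in an unstructured game we match $O(\sqrt m\log n)$, by taking $\kappa=\sqrt m$, and do not improve it. Relative to that bound, the first tuning costs logarithmic factors for the players with the largest indices or action sets. We do not know whether this cost is necessary.

### 1.1 Related work

The closest works are [DFG21], [Ha26b] and [SP26]. Our rule is a variant of the MORM algorithm of Soleymani and Piliouras [SP26]. We take from them the multiplicative form of optimism, the power-norm potential, and the use of Hellinger-type norms across players. Their potential is defined piecewise, and we keep only its reciprocal branch so that the dynamics are analytic. The principle that a player with very negative regret should slow down is due to [SPF25], following [FAL+22].

The plan of bounding high-order differences and then descending to first differences comes from [DFG21]. Ha [Ha26b] sharpened it using factorial estimates and weighted gap vectors in a fixed Euclidean norm, and we use such vectors too. Cauchy estimates on shrinking domains are a standard tool in the perturbation theory of dynamical systems. Our main new ingredient is a hierarchy of *truncated* differences, from which different players drop out at different orders.

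For Optimistic Hedge with a fixed step size, Ha [Ha26a] proved a horizon-free bound with an implicit dependence on the size of the game. Dagan, Eisen, Erez and Koren [DEEK26] showed that this dependence can be exponential. Tsuchiya [Tsu26] studies minimax regret in two-player zero-sum games, including unequal action sets, and proves a lower bound of order $\log n$ for deterministic dynamics.

## 2 Preliminaries

**Notation.** We write $\log$ for the base-2 logarithm. Products, quotients, powers and absolute values of vectors are taken coordinatewise. We put $\langle u,v\rangle=\sum_a u(a)v(a)$, without conjugation even for complex vectors. An unmarked norm is Euclidean. The letter $c$ denotes one sufficiently small absolute constant. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $c$.

**No-regret learning in games.** There are $m\ge2$ players. Player $i$ has $n_i\ge2$ actions and a loss function $\mathcal L_i:\prod_k[n_k]\to[0,1]$. For a mixed profile $x$, define
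$$\ell_i(x)(a)=\sum_{a_{-i}}\mathcal L_i(a,a_{-i})\prod_{k\ne i}x_k(a_k),\qquad r_i(x)=\langle x_i,\ell_i(x)\rangle\mathbf 1-\ell_i(x).$$
In round $t$ the players choose $x^{(t)}$ simultaneously, and player $i$ observes only $\ell_i^{(t)}=\ell_i(x^{(t)})$. Put $r_i^{(t)}=r_i(x^{(t)})\in[-1,1]^{n_i}$ and $r_i^{(0)}=\ell_i^{(0)}=0$. The regret of player $i$ is $\mathrm{Reg}_{i,T}=\max_a\sum_{t\le T}r_i^{(t)}(a)$.

**The learning rule.** Player $i$ has an exponent $p_i\ge\log n_i$ and a step size $\eta_i>0$, and plays
$$x_i^{(t)}\ \propto\ \big(S_i^{(t)}\big)^{-p_i-1}\big(\mathbf 1+16\eta_ir_i^{(t-1)}\big),\qquad S_i^{(t)}=\mathbf 1-\frac{\eta_i}{p_i}\sum_{s<t}r_i^{(s)}.\tag{1}$$
We will show that $S_i^{(t)}$ stays positive. In the same notation, Optimistic Hedge plays $x_i^{(t)}\propto\exp\big(\eta_i\sum_{s<t}r_i^{(s)}+\eta_ir_i^{(t-1)}\big)$.

**Regular games.** A *complex profile* is a tuple of vectors $x_k\in\mathbb C^{n_k}$, each with coordinate sum 1. The formulas for $\ell_i$ and $r_i$ make sense for complex profiles.

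**Definition 2.1.** Let $\kappa_1,\dots,\kappa_m\ge1$. A game is *$(\kappa_1,\dots,\kappa_m)$-regular* if $\|\ell_i(x)\|_\infty\le2$ for every $i$ and every complex profile $x$ with
$$|\operatorname{Im}x_k(a)|\le\operatorname{Re}x_k(a)/\kappa_k\qquad\text{for all }k,a.$$
If all the $\kappa_k$ equal $\kappa$, we call the game *$\kappa$-regular*.

## 3 Results

**Theorem 3.1** (Formal version of Theorem 1.1). *There is an absolute constant $c>0$ with the following property. Let all players of a $(\kappa_1,\dots,\kappa_m)$-regular game follow (1). Suppose there are integers $J_1,\dots,J_m\ge0$ such that*
$$\sum_{k=1}^m2^{-J_k}p_k\le\min_k\kappa_k^2p_k\tag{2}$$
*and*
$$\sum_{j\ge0}\alpha_j\le c,\qquad\text{where }\alpha_j=\max\{\kappa_k\eta_k:J_k\ge j\}\text{ and }\max\emptyset=0.\tag{3}$$
*Then the dynamics are well defined, and $\mathrm{Reg}_{i,T}\le p_i/\eta_i$ for every player $i$ and every $T$.*

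Part (a) of the next proposition makes the theorem applicable to every game. A *rectangle* is a product of subsets of the opponents' action sets.

**Proposition 3.2.** *(a) Every game is $(\kappa_1,\dots,\kappa_m)$-regular whenever $\sum_k\kappa_k^{-2}\le1$.*

*Moreover, a game is $\kappa$-regular if each function $\mathcal L_i(a,\cdot)$ is a convex combination of $[0,1]$-valued functions $f$ of one of the following kinds.*

- *(b) $f$ depends on at most $\Delta\ge1$ players, and $\kappa=\sqrt\Delta$.*
- *(c) $f$ is a sum of arbitrary real terms, each depending on at most $h\ge1$ players, and $\kappa=2h$.*
- *(d) $f=\sum_s\lambda_s\mathbf 1_{R_s}$ for rectangles $R_s$ with $\sum_s|\lambda_s|\le2$, and $\kappa=1$. This includes single-item first-price and second-price auctions.*
- *(e) $f$ is constant on each part of a partition into at most $M\ge2$ rectangles, and $\kappa=\sqrt{\log M}$. This includes the normal form of an extensive-form game with $M$ leaves.*
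- *(f) $f$ is computed by an unbounded fan-in Boolean circuit of size $M\ge2$ and fixed depth $h\ge2$, each of whose inputs is a function of one player's action, and $\kappa=O(\log^{h-1}M)$.*

Recall that $\psi(J)=(J+1)\log^2(J+2)$ and $n=\max_kn_k$.

**Corollary 3.3.** *The following bounds hold for all $i$ and $T$.*

*(i) In a $(\kappa_1,\dots,\kappa_m)$-regular game, take $p_i=\log n_i$, $J_i=\lceil\log(2i^2\log n_i)\rceil$ and $\eta_i=c/(2\kappa_i\psi(J_i))$. Then*
$$\mathrm{Reg}_{i,T}=O\big(\kappa_i\log n_i\cdot\psi(J_i)\big).$$
*In every game one may use $\kappa_i=\sqrt{2i}\,\log(i+1)$, which gives $\mathrm{Reg}_{i,T}=\tilde O(\sqrt i\log n_i)$.*

*(ii) In any game, take $p_i=\log n_i$, $J_i=\lceil\log\log n_i\rceil$ and $\eta_i=c/(2\sqrt m\,\psi(J_i))$. Then*
$$\mathrm{Reg}_{i,T}=O\big(\sqrt m\log n_i\cdot\psi(\log\log n_i)\big).$$

*(iii) In a $\kappa$-regular game with $\kappa\le\sqrt m$, take $p_i=\log n$, $J_i=J=\lceil\log(m/\kappa^2)\rceil$ and $\eta_i=c/(\kappa(J+1))$. Then*
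$$\mathrm{Reg}_{i,T}=O\big(\kappa\log n\cdot\log(2m/\kappa^2)\big).$$

Part (ii) implies the regret bound of [DFG21] for every $T\ge2$. Indeed, either $T\le\log n_i$, in which case that bound is trivial, or $\log\log n_i\le\log T$.

For Optimistic Hedge, the proof gives a bound in which $m$ does not appear.

**Theorem 3.4.** *Let $T\ge2$. If every player $i$ of a $(\kappa_1,\dots,\kappa_m)$-regular game runs Optimistic Hedge with step size $\eta_i\le c/(\kappa_i\lceil\log 2T\rceil)$, then $\mathrm{Reg}_{i,T}\le(\log n_i)/\eta_i+1$. The largest allowed step sizes give regret $O(\kappa_i\log n_i\log T)$.*

Corollary E.1 adds the usual $O(\sqrt{T\log n_i})$ protection against adversarial losses to rule (1).

## 4 Proof overview

This section states the lemmas behind Theorem 3.1. The appendices contain complete proofs.

### 4.1 An adversarial potential bound

Fix a player and omit its index. For a positive vector $S$, let
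$$\Phi(S)=\Big(\sum_aS(a)^{-p}\Big)^{1/p},\qquad y(S)=-\nabla\Phi(S)=\Phi(S)^{1-p}S^{-p-1}.$$
Call the player *safe up to $T$* if $S^{(t)}>0$ and $\Phi(S^{(t)})\le3$ for all $t\le T$. Define $g^{(0)}=0$ and
$$g^{(t)}=\sqrt{y(S^{(t)})}\;r^{(t)},\qquad E=\sum_{t=1}^T\|g^{(t)}\|^2,\qquad V=\sum_{t=1}^T\|g^{(t)}-g^{(t-1)}\|^2.$$

**Lemma 4.1.** *Suppose a player follows (1) with $\eta\le c$ against arbitrary losses in $[0,1]$ and is safe up to $T$. Then $S^{(T+1)}>0$ and*
$$\Phi(S^{(T+1)})\le2+\frac{\eta^2}{p}(16V-E).$$

### 4.2 Truncated finite differences

The quantity $\eta_k^2E_k$ measures the total squared movement of the weights of player $k$, and it will turn out to be $O(p_k)$. A first-order argument bounds $V_i$ by the sum of these quantities over all players. That is how the size of the whole game enters. The next lemma discounts the contribution of player $k$ by $2^{-J_k}$, even when other players move much faster than $k$.

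**Lemma 4.2.** *Suppose the game is $(\kappa_1,\dots,\kappa_m)$-regular, (3) holds, and all players follow (1) and are safe up to $T$. Then for every $i$,*
$$V_i\le\frac{E_i}{50}+CZ,\qquad\text{where }Z=1+\sum_k2^{-J_k}\eta_k^2E_k.$$

Ordinary high-order differences do not suffice to prove this, because the range of orders over which they can be shown to decay is limited by the fastest player. We therefore freeze player $k$ at all orders above $J_k$.

A *state* is a tuple $\omega=(S_k,w_k)_{k\in[m]}$. It determines a profile $x_k\propto S_k^{-p_k-1}(\mathbf 1+16w_k)$, and hence vectors $r_k(\omega)=r_k(x)$ and $G_k(\omega)=\sqrt{y_k(S_k)}\,r_k(\omega)$. For $j\ge0$, let $U_j$ be the map on states given by
$$S_k\mapsto S_k-\mathbb 1[J_k\ge j]\,\frac{\eta_k}{p_k}r_k(\omega),\qquad w_k\mapsto\eta_kr_k(\omega).$$
The actual states $\omega^{(t)}=(S_k^{(t)},\eta_kr_k^{(t-1)})_k$ satisfy $\omega^{(t+1)}=U_0\omega^{(t)}$ and $g_k^{(t)}=G_k(\omega^{(t)})$. The maps $U_j$ with $j\ge1$ appear only in the analysis.

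**Definition 4.1** (Truncated differences). Fix a player $i$. Put $F_0=G_i$ and, for $j\ge1$,
$$F_j=F_{j-1}\circ U_j\circ U_j-F_{j-1}\circ U_j.$$
The truncated difference of order $j$ at time $t$ is $d_j^{(t)}=F_j(\omega^{(t)})$. For $j\ge1$, its *defect* is
$$e_j^{(t)}=d_j^{(t)}-\big(d_{j-1}^{(t+2)}-d_{j-1}^{(t+1)}\big),\qquad\varepsilon_j=\Big(\sum_{t=1}^{T-2}\|e_j^{(t)}\|^2\Big)^{1/2}.\tag{4}$$

### 4.3 Upwards induction proof overview

The truncated differences decay geometrically at every order. The defect at order $j$ involves only the players frozen at that order.

**Lemma 4.3.** *Under the assumptions of Lemma 4.2, the vectors $d_j^{(t)}$ are well defined for all $j\ge0$ and $t\le T$, and*
$$\|d_j^{(t)}\|\le C\,40^{-j},\qquad\varepsilon_j\le C\,40^{-j}\Big(\sum_{k:J_k<j}\eta_k^2E_k\Big)^{1/2}.$$

The proof extends $F_j$ to a complex neighborhood of the current state. Passing from $F_{j-1}$ to $F_j$ gains a factor $O(c)$ and shrinks the neighborhood by $O(\alpha_j/c)$. By (3), the total shrinkage is bounded. To control the defects, we carry a bound on the derivative of $F_j$ through the same induction, in a norm that loses no factor of $m$.

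### 4.4 Downwards induction proof overview

Summation by parts shows that the norms of successive differences form an approximately convex sequence after rescaling. This lets us descend from infinite order to order one.

**Lemma 4.4.** *Let $d_j^{(t)}$, for $j\ge0$ and $t\in[T]$, be any real vectors with $\|d_j^{(t)}\|\le K\,40^{-j}$. Define $\varepsilon_j$ by (4) and put $d_0^{(0)}=0$. Then*
$$\Big(\sum_{t=1}^T\|d_0^{(t)}-d_0^{(t-1)}\|^2\Big)^{1/2}\le\frac1{10}\Big(\sum_{t=1}^T\|d_0^{(t)}\|^2\Big)^{1/2}+C\Big(K+\sum_{j\ge1}10^j\varepsilon_j\Big).$$

Lemmas 4.3 and 4.4 give Lemma 4.2. Combined with Lemma 4.1 and condition (2), this shows that safety up to $T$ implies safety up to $T+1$.

## A Proofs for Section 4.1

### A.1 Preliminary facts

In this appendix we omit the player index, so $n$ is the player's own number of actions and $p\ge\log n\ge1$. For a positive vector $S$, define the probability vectors $\pi=(\Phi S)^{-p}$ and $z=y/\|y\|_1$. Then
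$$1/S=\Phi\pi^{1/p},\qquad y=\Phi\pi/S=\Phi^2\pi^{1+1/p}.$$
Jensen's inequality and $n^{1/p}\le2$ give $\frac12\le\sum_a\pi(a)^{1+1/p}\le1$ and $\sum_a\pi(a)^{1-1/p}\le2$. Hence, coordinatewise,
$$1/S\le\Phi,\qquad y\le\Phi^2z\le2y,\qquad z/S^2\le2y.\tag{5}$$
Also $\pi^{1+1/p}\le z$, so by Cauchy–Schwarz every vector $v$ satisfies
$$\langle\pi,|v|\rangle^2\le2\langle z,|v|^2\rangle.\tag{6}$$

Suppose $\Phi(S^{(t)})\le3$. Then $S^{(t)}\ge1/3$, so every coordinate of $S^{(t+1)}/S^{(t)}$ lies in $[1-3\eta/p,\,1+3\eta/p]$. In particular $S^{(t+1)}>0$. The ratio $\Phi(S^{(t)})/\Phi(S^{(t+1)})$ lies in the same interval. Therefore
$$\big|\,y(S^{(t+1)})/y(S^{(t)})-\mathbf 1\,\big|\le C\eta.\tag{7}$$

### A.2 Proof of Lemma 4.1

Fix $t\le T$, and write $S,\Phi,\pi,y,r$ for the values at time $t$. Let $v=\eta r/(pS)$, so that $S^{(t+1)}=S(\mathbf 1-v)$ and $p|v|\le3\eta\le1/8$. In this range Taylor's theorem gives $(1-v)^{-p}\le1+pv+2p^2v^2$. Using $(1+X)^{1/p}\le1+X/p$, we obtain
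$$\Phi(S^{(t+1)})\le\Phi\cdot\big(1+\langle\pi,v+2pv^2\rangle\big)\le\Phi+\frac\eta p\langle y,r\rangle+\frac{6\eta^2}p\|g^{(t)}\|^2.$$
Since $\langle x^{(t)},r\rangle=0$ and $x^{(t)}\propto y\,(\mathbf 1+16\eta r^{(t-1)})$,
$$\langle y,r\rangle=-16\eta\langle y,r\,r^{(t-1)}\rangle\le8\eta\big\langle y,(r-r^{(t-1)})^2\big\rangle-8\eta\|g^{(t)}\|^2.$$
By (7), and trivially when $t=1$,
$$\big\langle y,(r-r^{(t-1)})^2\big\rangle\le2\|g^{(t)}-g^{(t-1)}\|^2+C\eta^2\|g^{(t-1)}\|^2.$$
Summing over $t$ and using $\Phi(S^{(1)})=n^{1/p}\le2$ gives
$$\Phi(S^{(T+1)})\le2+\frac{\eta^2}p\big(16V-2E+C\eta^2E\big).$$
For small $c$ we have $C\eta^2\le1$, and the lemma follows. ∎

## B Proofs for Section 4.3

### B.1 Derivatives of the losses at complex profiles

**Lemma B.1.** *Let the game be $(\kappa_1,\dots,\kappa_m)$-regular, and let $z$ be a real profile with full support. Let $x$ be a complex profile with $|x_k-z_k|\le z_k/(4\kappa_k)$ for all $k$. Then $\|\ell_i(x)\|_\infty\le2$. Moreover, if each $\delta_k\in\mathbb C^{n_k}$ has coordinate sum 0, then*
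$$\|D\ell_i(x)[\delta]\|_\infty\le4\Big(\sum_{k,a}\frac{|\delta_k(a)|^2}{z_k(a)}\Big)^{1/2}.$$

*Proof.* For a pure profile $b$, define the complex profile $x^b$ by $x_k^b=x_k-\frac12z_k+\frac12\mathbf e_{b_k}$, where $\mathbf e_{b_k}$ is a standard basis vector. We have $\operatorname{Re}x_k^b\ge z_k/4$ and $|\operatorname{Im}x_k^b|\le z_k/(4\kappa_k)$. So for a fixed action $a$, regularity shows that $f(b)=\ell_i(x^b)(a)$ satisfies $|f(b)|\le2$.

Since $\ell_i$ is affine in each player's vector, for every scalar $s$,
$$\ell_i(x+s\delta)(a)=\sum_bf(b)\prod_k\big(z_k(b_k)+2s\delta_k(b_k)\big).$$
Setting $s=0$ proves the first claim. The derivative at $s=0$ equals
$$2\,\mathbb E_{b\sim z}\Big[f(b)\sum_k\frac{\delta_k(b_k)}{z_k(b_k)}\Big].$$
The terms of the inner sum are independent and have mean zero. Cauchy–Schwarz proves the second claim. ∎

### B.2 Local coordinates

Fix $t\le T$. Write $S_k^\circ=S_k^{(t)}$, and let $y_k^\circ,\pi_k,z_k$ be the associated vectors from Section A.1. By safety and (5), $S_k^\circ\ge1/3$ and $y_k^\circ\le9z_k$.

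We describe states by coordinates $\omega=(u,w)$, where $S_k=S_k^\circ(\mathbf 1+u_k/p_k)$, and we allow $u$ and $w$ to be complex. Define three norms:
$$\|\omega\|_\kappa=\max_k\kappa_k\max\{\|u_k\|_\infty,\|w_k\|_\infty\},\qquad\|\omega\|_z^2=\sum_k\langle z_k,|u_k|^2+|w_k|^2\rangle,$$
$$\|\omega\|_*=\inf\{\|\omega'\|_\kappa+\|\omega''\|_z:\ \omega=\omega'+\omega''\}.$$
We apply them to $u$ or $w$ alone by setting the other component to zero. The projection $(u,w)\mapsto(u,0)$ does not increase the first two norms, and so it does not increase the third.

**Lemma B.2.** *There is an absolute constant $\beta>0$ such that each $r_k$ and $G_k$ extends holomorphically to $\{\|\omega\|_\kappa<\beta\}$. On this set, for every direction $\xi$,*
$$\|r_k\|_\infty\le5,\qquad\|G_k\|\le C,\qquad\|Dr_k[\xi]\|_\infty+\|DG_k[\xi]\|\le C\|\xi\|_*.$$

*Proof.* We work on the larger set $\|\omega\|_\kappa<2\beta$ and omit the index $k$ in formulas involving one player. With principal branches, the extensions are
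$$x=\frac{z\mu}{\langle z,\mu\rangle},\qquad\text{where }\mu=(\mathbf 1+u/p)^{-p-1}(\mathbf 1+16w),$$
$$\sqrt y=\sqrt{y^\circ}\,(\mathbf 1+u/p)^{-(p+1)/2}\,\big\langle\pi,(\mathbf 1+u/p)^{-p}\big\rangle^{(1-p)/(2p)}.$$
Since $p\ge1$, the coordinates of $\mu_k$ and of $(\mathbf 1+u_k/p_k)^{-p_k}$ are $1+O(\beta/\kappa_k)$. So for a small absolute $\beta$ these functions are holomorphic, and they satisfy $|x_k-z_k|\le z_k/(4\kappa_k)$ and $|\sqrt{y_k}|\le C\sqrt{z_k}$. Lemma B.1 gives $\|r_k\|_\infty\le2\|x_k\|_1+2\le5$, and hence $\|G_k\|\le C$.

On the smaller set $\|\omega\|_\kappa<\beta$, Cauchy's estimate now bounds both derivatives by $C\|\xi\|_\kappa$. By linearity in $\xi$, it remains to bound them by $C\|\xi\|_z$.

Let $\xi=(\dot u,\dot w)$. The logarithmic derivative $\nu=D\mu[\xi]/\mu$ satisfies $|\nu|\le C(|\dot u|+|\dot w|)$, and
$$\delta:=Dx[\xi]=x\,\big(\nu-\langle x,\nu\rangle\mathbf 1\big).$$
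Thus $\sum_{k,a}|\delta_k(a)|^2/z_k(a)\le C\|\xi\|_z^2$. This bounds $\|\delta_k\|_1$ by $C\|\xi\|_z$, and by Lemma B.1 it gives the same bound on $\|D\ell_k(x)[\delta]\|_\infty$. The product rule yields $\|Dr_k[\xi]\|_\infty\le C\|\xi\|_z$.

The logarithmic derivative of $\sqrt{y(a)}$ has modulus at most $C(|\dot u(a)|+\langle\pi,|\dot u|\rangle)$. By (6), $\|D\sqrt{y_k}[\xi]\|\le C\|\xi\|_z$. The product rule then gives the bound for $G_k$. ∎

### B.3 The induction

In local coordinates, $U_j(u,w)=(u+f_j(\omega),\Lambda(\omega))$, where
$$(f_j)_k=-\mathbb 1[J_k\ge j]\,\eta_kr_k/S_k^\circ,\qquad\Lambda_k=\eta_kr_k.$$
Condition (3) implies $\kappa_k\eta_k\le\alpha_0\le c$ for all $k$. On $\{\|\omega\|_\kappa<\beta\}$, Lemma B.2 and the inequality $\|\cdot\|_*\le\|\cdot\|_\kappa$ therefore give
$$\|f_j\|_\kappa\le15\alpha_j,\qquad\|\Lambda\|_\kappa\le5c,\qquad\|Df_j[\xi]\|_*+\|D\Lambda[\xi]\|_*\le Cc\|\xi\|_*.\tag{8}$$
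In particular, $\|DU_j[\xi]\|_*\le2\|\xi\|_*$ for small $c$.

Define the convex sets
$$\Omega_j=\{\|u\|_\kappa<\rho_j,\ \|w\|_\kappa<\beta\},\qquad\rho_j=\beta\Big(1-\frac1{2c}\sum_{l=1}^j\alpha_l\Big).$$
By (3), $\rho_j\ge\beta/2$ for all $j$.

**Lemma B.3.** *For every $j\ge0$, the function $F_j$ is defined and holomorphic on $\Omega_j$. There it satisfies $\|F_j\|\le C\,40^{-j}$ and $\|DF_j[\xi]\|\le C\,40^{-j}\|\xi\|_*$.*

*Proof.* The case $j=0$ is Lemma B.2. Let $j\ge1$ and $\omega\in\Omega_j$. Put $R=\beta/(100c)$, which we may assume is at least 2. By (8), the point $\omega_1=U_j\omega$ lies in $\Omega_{j-1}$, so $\omega_2=U_j\omega_1$ is defined.

Consider the point $\omega_1+\zeta(\omega_2-\omega_1)$ for complex $|\zeta|\le R$. By (8), its components satisfy
$$\|u\|_\kappa<\rho_j+15\alpha_j(1+R)\le\rho_{j-1},\qquad\|w\|_\kappa\le5c+10cR<\beta.$$
So this disc lies in $\Omega_{j-1}$, and in particular $F_j$ is defined and holomorphic on $\Omega_j$. By the Schwarz lemma on the disc, every bounded holomorphic vector function $H$ on $\Omega_{j-1}$ satisfies
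$$\|H(\omega_2)-H(\omega_1)\|\le\frac2R\sup_{\Omega_{j-1}}\|H\|\le Cc\sup_{\Omega_{j-1}}\|H\|.\tag{9}$$
Taking $H=F_{j-1}$ shows that the supremum norm shrinks by a factor $Cc$.

For the derivative, put $\xi_1=DU_j(\omega)[\xi]$ and $\xi_2=DU_j(\omega_1)[\xi_1]$. Then $\|\xi_2\|_*\le4\|\xi\|_*$. Also
$$\xi_2-\xi_1=\big(Df_j(\omega_1)[\xi_1],\ D\Lambda(\omega_1)[\xi_1]-D\Lambda(\omega)[\xi]\big),$$
so (8) gives $\|\xi_2-\xi_1\|_*\le Cc\|\xi\|_*$. By the chain rule,
$$DF_j(\omega)[\xi]=\big(DF_{j-1}(\omega_2)-DF_{j-1}(\omega_1)\big)[\xi_2]+DF_{j-1}(\omega_1)[\xi_2-\xi_1].$$
Apply (9) to the first term, with $H=DF_{j-1}(\cdot)[\xi_2]$. It follows that the bound on the derivative also shrinks by a factor $Cc$. Choosing $c$ so that $Cc\le1/40$ completes the induction. ∎

### B.4 Proof of Lemma 4.3

In the coordinates centered at time $t$, the state $\omega^{(t)}$ has $u=0$ and $\|w\|_\kappa\le c$. It therefore lies in every $\Omega_j$, and Lemma B.3 bounds $d_j^{(t)}$. At a real state, $F_j$ is a signed sum of values of $G_i$ at real iterates of the maps $U_l$. Its value there does not depend on the choice of coordinates.

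Now fix $j\ge1$ and $t\le T-2$, and keep the coordinates centered at time $t$. Write
$$\sigma_s^2=\sum_{k:J_k<j}\eta_k^2\|g_k^{(s)}\|^2.$$
For $s\in\{t,t+1\}$, the only nonzero components of $\omega^{(s+1)}-U_j\omega^{(s)}$ are $u_k=-\eta_kr_k^{(s)}/S_k^\circ$ for the players with $J_k<j$. By (5) and (7),
$$\|\omega^{(s+1)}-U_j\omega^{(s)}\|_z^2\le2\sum_{k:J_k<j}\eta_k^2\big\langle y_k^\circ,(r_k^{(s)})^2\big\rangle\le C\sigma_s^2.$$

The states $\omega^{(t+1)}$, $\omega^{(t+2)}$, $U_j\omega^{(t)}$, $U_j\omega^{(t+1)}$ and $U_j^2\omega^{(t)}$ all have $\kappa$-norm at most $30c$. They therefore lie in the convex set $\Omega_{j-1}$, on which $U_j$ is 2-Lipschitz for $\|\cdot\|_*$. Since $\|\cdot\|_*\le\|\cdot\|_z$, we get
$$\|\omega^{(t+1)}-U_j\omega^{(t)}\|_*\le C\sigma_t,\qquad\|\omega^{(t+2)}-U_j^2\omega^{(t)}\|_*\le C(\sigma_t+\sigma_{t+1}).$$
By definition,
$$e_j^{(t)}=\big[F_{j-1}(U_j^2\omega^{(t)})-F_{j-1}(\omega^{(t+2)})\big]-\big[F_{j-1}(U_j\omega^{(t)})-F_{j-1}(\omega^{(t+1)})\big].$$
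The derivative bound of Lemma B.3 gives $\|e_j^{(t)}\|\le C\,40^{-j}(\sigma_t+\sigma_{t+1})$. Squaring and summing over $t\le T-2$ proves the bound on $\varepsilon_j$. ∎

## C Proofs for Section 4.4

### C.1 Proof of Lemma 4.4

For $T\le3$ the left side is at most $CK$, so assume $T\ge4$. Put $A_j=(\sum_{t=1}^T\|d_j^{(t)}\|^2)^{1/2}$. For $j\ge1$ and $2\le t\le T-2$, definition (4) gives
$$\langle d_{j-1}^{(t+2)},d_j^{(t+1)}\rangle-\langle d_{j-1}^{(t+1)},d_j^{(t)}\rangle=\langle d_j^{(t)}-e_j^{(t)},d_j^{(t)}\rangle+\langle d_{j-1}^{(t+2)},d_{j+1}^{(t-1)}-e_{j+1}^{(t-1)}\rangle.$$
Sum over these $t$. The left side telescopes to a quantity of size at most $CK^240^{-2j}$. The three terms of $A_j^2$ that are omitted from the sum obey the same bound. By Cauchy–Schwarz,
$$A_j^2\le A_j\varepsilon_j+A_{j-1}(A_{j+1}+\varepsilon_{j+1})+CK^240^{-2j}.$$
Solving this quadratic inequality and using $\sqrt{XY}\le\frac12(X/10+10Y)$, we obtain
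$$A_j\le\varepsilon_j+\tfrac12\big(A_{j-1}/10+10A_{j+1}+10\varepsilon_{j+1}\big)+CK\,40^{-j}.$$

Set $B_j=10^jA_j$ and $\gamma_j=10^j\varepsilon_j+10^{j+1}\varepsilon_{j+1}+CK4^{-j}$. The last inequality implies
$$B_j-B_{j-1}\le B_{j+1}-B_j+2\gamma_j.$$
Since $0\le B_j\le K\sqrt T\,4^{-j}$ tends to zero, iterating gives $B_1-B_0\le2\sum_{j\ge1}\gamma_j$. Hence
$$A_1\le\frac{A_0}{10}+C\Big(K+\sum_{j\ge1}10^j\varepsilon_j\Big).$$
Finally, $d_0^{(t)}-d_0^{(t-1)}=d_1^{(t-2)}-e_1^{(t-2)}$ for $3\le t\le T$. So the left side in the lemma is at most $A_1+\varepsilon_1+CK$. ∎

### C.2 Proof of Lemma 4.2

Let $s_j^2=\sum_{k:J_k<j}\eta_k^2E_k$. Since $d_0^{(t)}=g_i^{(t)}$, Lemmas 4.3 and 4.4 give
$$\sqrt{V_i}\le\tfrac1{10}\sqrt{E_i}+C\Big(1+\sum_{j\ge1}4^{-j}s_j\Big).$$
By Cauchy–Schwarz,
$$\Big(\sum_{j\ge1}4^{-j}s_j\Big)^2\le\sum_{j\ge1}4^{-j}s_j^2\le\sum_k4^{-J_k}\eta_k^2E_k\le Z.$$
Squaring the first inequality proves the lemma. ∎

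### C.3 Completing the proof of Theorem 3.1

We show by induction on $T$ that all players are safe up to $T$. This holds for $T=1$, because $\Phi_i(\mathbf 1)\le2$.

Assume that it holds for $T$. Recall that $\eta_i\le c/\kappa_i\le c$. By Lemmas 4.1 and 4.2, $S_i^{(T+1)}>0$, and there is an absolute constant $C_1$ such that, for every $i$,
$$0<\Phi_i(S_i^{(T+1)})\le2+\frac{\eta_i^2}{p_i}\Big(C_1Z-\frac{E_i}2\Big).\tag{10}$$
In particular, $\eta_i^2E_i\le4p_i+2C_1\eta_i^2Z$.

Let $Q=\min_k\kappa_k^2p_k\ge1$, so that $\eta_i^2\le c^2p_i/Q$ for every $i$. Substituting into the definition of $Z$ and using (2), we get
$$Z\le1+\Big(4+\frac{2C_1c^2Z}Q\Big)\sum_k2^{-J_k}p_k\le5Q+2C_1c^2Z.$$
For small $c$ this gives $Z\le10Q$. Now (10) yields $\Phi_i(S_i^{(T+1)})\le2+10C_1c^2\le3$, which completes the induction.

By (5), $S_i^{(T+1)}\ge1/3$ for every $T$. By the definition of $S_i^{(T+1)}$, this says that $\mathrm{Reg}_{i,T}\le\frac23p_i/\eta_i$. ∎

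## D Proofs for Section 3

### D.1 Proof of Proposition 3.2

Let $x_k=u_k+\mathrm iv_k$ be a complex profile as in Definition 2.1. Then $u_k$ is a probability vector, $v_k$ has coordinate sum zero, and $|v_k|\le u_k/\kappa_k$. Write $f(x)$ for the multilinear extension of $f$. The inequality $|f(x)|\le2$ is preserved by convex combinations, so it suffices to treat a single $f$.

**(a), (b).** We have
$$|f(x)|\le\prod_k\|x_k\|_1\le\prod_k(1+\kappa_k^{-2})^{1/2}\le\sqrt e<2,$$
where the products run over the players on whom $f$ depends.

**(c).** The polynomial $P(\zeta)=f(u+\zeta\kappa v)$ has degree at most $h$. It is bounded by 1 on $[-1,1]$, where its argument is a real mixed profile. Bernstein's growth inequality for such polynomials states that $|P(\mathrm is)|\le(s+\sqrt{1+s^2})^h\le e^{hs}$ for $s\ge0$. Take $s=1/\kappa=1/(2h)$.

**(d).** Let $B$ be a set of actions of player $k$, and put $q=u_k(B)$. Since $v_k$ sums to zero,
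$$|x_k(B)|^2\le q^2+\kappa^{-2}\min\{q,1-q\}^2\le1.\tag{11}$$
So the indicator of a rectangle has extension of modulus at most 1, and $|f(x)|\le2$.

For the auctions, let values and bids lie in $[0,1]$, break ties by a fixed priority, and take the loss to be $(1-\text{utility})/2$. Fix a bidder's value $\theta$ and bid $b$. The event $W$ that the bidder wins is a rectangle. The first-price utility is $(\theta-b)\mathbf 1_W$. The second-price utility is
$$(\theta-b)\mathbf 1_W+\int_0^b\mathbb 1[\text{all other bids are at most }s]\,ds.$$
In both cases the loss is a finite combination of rectangles with $\sum_s|\lambda_s|\le3/2$.

**(e).** For $0<q\le1$ we have $\min\{1,(1-q)/q\}^2\le2\ln(1/q)$. Hence (11) gives $|x_k(B)|\le q^{1-1/\kappa^2}$. If $q=0$, then $x_k(B)=0$. Let $P_s$ be the probability of the $s$th rectangle under $u$. By concavity,
$$|f(x)|\le\sum_{s:P_s>0}P_s^{1-1/\kappa^2}\le M^{1/\kappa^2}=2.$$
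In an extensive-form game, fix the moves of chance and the player's own pure strategy. The opponents' pure strategies that lead to a given leaf then form a rectangle. Averaging over chance gives a convex combination of functions of this kind.

**(f).** For each $k$, independently draw actions $a_k^+$ and $a_k^-$ from the probability vectors $u_k+\kappa v_k$ and $u_k-\kappa v_k$. Let $\phi$ be the function of a sign vector that evaluates $f$ at the actions selected by the signs. It is computed by a circuit of no greater size or depth. By multilinearity,
$$f(x)=\mathbb E\sum_I\hat\phi(I)\,(\mathrm i/\kappa)^{|I|},$$
where $\hat\phi(I)$ are the Fourier coefficients of $\phi$. Tal [Tal17] proved that for circuits of fixed depth $h$ and size $M$,
$$\sum_{|I|=l}|\hat\phi(I)|\le L^l\quad\text{for all }l\ge1,\qquad\text{where }1\le L=O(\log^{h-1}M).$$
Taking $\kappa=2L$ gives $|f(x)|\le\sum_{l\ge0}2^{-l}=2$. ∎

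### D.2 Proof of Corollary 3.3

The function $\psi$ is increasing, and $\sum_{j\ge0}1/\psi(j)\le2$. Indeed, the first four terms sum to less than $1.4$, and the rest sum to at most $\int_4^\infty dx/(x\log^2x)<0.4$. In (i), and in (ii) with $\kappa_k=\sqrt m$, we have $\alpha_j\le c/(2\psi(j))$. So (3) holds in both cases.

In (i), $\sum_k2^{-J_k}p_k\le\sum_k1/(2k^2)\le1$, which gives (2). The choice $\kappa_k=\sqrt{2k}\log(k+1)$ has $\kappa_k^2=2\psi(k-1)$, so Proposition 3.2(a) applies to it.

In (ii), $\sum_k2^{-J_k}p_k\le m\le\min_k mp_k$, which is (2).

In (iii), $\sum_k2^{-J}p_k\le\kappa^2\log n$ and $\sum_j\alpha_j=(J+1)\kappa\eta_i=c$.

In each case Theorem 3.1 gives the stated bound. ∎

### D.3 Proof of Theorem 3.4

We use [DFG21, Lemma 4.1]. It states that Optimistic Hedge with step size $\eta<1/C$ satisfies, for arbitrary losses in $[0,1]$,
$$\mathrm{Reg}_{i,T}\le\frac{\log n_i}\eta+\Big(\frac\eta2+C\eta^2\Big)\sum_{t=1}^T\mathrm{Var}_{x_i^{(t)}}\big(\ell_i^{(t)}-\ell_i^{(t-1)}\big)-\frac{(1-C\eta)\eta}2\sum_{t=1}^T\mathrm{Var}_{x_i^{(t)}}\big(\ell_i^{(t-1)}\big).\tag{12}$$

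A state now consists of the cumulative regret vectors and the vectors $w_k$. The map $U_j$ adds $r_k$ to the cumulative vector when $J_k\ge j$, and sets $w_k=\eta_kr_k$ for all $k$. Take $G_k=\sqrt{x_k}\,r_k$, and define $g_k^{(t)}$, $E_k$, $V_k$ and the truncated differences from $G_k$ as before. Then $\|g_k^{(t)}\|^2=\mathrm{Var}_{x_k^{(t)}}(\ell_k^{(t)})$.

For local coordinates at time $t$, put $z_k\propto\exp(\eta_k\sum_{s<t}r_k^{(s)})$ and $x_k\propto z_ke^{-u_k+w_k}$. In these coordinates $U_j$ has the form given in Section B.3, with $S_k^\circ=\mathbf 1$.

Lemma B.2 holds for this system. For $r_k$, its proof applies with $\mu=e^{-u+w}$. For $G_k$, use $|\sqrt{x_k}|\le C\sqrt{z_k}$ together with $D\sqrt{x_k}[\xi]=\delta_k/(2\sqrt{x_k})$, which has norm at most $C\|\xi\|_z$.

Set $J_k=J=\lceil\log T\rceil$ for all $k$, so that (3) holds. The proof of Lemma B.3 used only Lemma B.2, (3) and (8). It therefore gives $\|d_j^{(t)}\|\le C\,40^{-j}$.

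For $j\le J$ we have $U_j=U_0$, so $\varepsilon_j=0$. For $j>J$, the bound on the differences gives $\varepsilon_j\le C\,40^{-j}\sqrt T$. Thus $\sum_j10^j\varepsilon_j\le C$, and Lemma 4.4 yields $V_i\le E_i/50+C$.

Consecutive strategies of player $i$ agree coordinatewise up to a factor $1\pm C\eta_i$. For small $c$, it follows that
$$\sum_t\mathrm{Var}_{x_i^{(t)}}\big(\ell_i^{(t)}-\ell_i^{(t-1)}\big)\le\sum_t\big\langle x_i^{(t)},(r_i^{(t)}-r_i^{(t-1)})^2\big\rangle\le2V_i+C\eta_i^2E_i\le\frac{E_i}{10}+C,$$
$$\sum_t\mathrm{Var}_{x_i^{(t)}}\big(\ell_i^{(t-1)}\big)\ge\frac{E_i-1}2.$$
The two coefficients in (12) are at most $\eta_i$ and at least $\eta_i/4$, respectively. Hence
$$\mathrm{Reg}_{i,T}\le\frac{\log n_i}{\eta_i}+C\eta_i\le\frac{\log n_i}{\eta_i}+1.\qquad∎$$

## E Adversarial regret bounds

**Corollary E.1.** *Rule (1) can be modified so that self-play under the assumptions of Theorem 3.1 is unchanged, and so that against arbitrary losses, for all $T$,*
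$$\mathrm{Reg}_{i,T}\le p_i/\eta_i+O\big(\sqrt{T\log n_i}\big).$$

*Proof.* The player follows (1) until its regret first exceeds $\frac23p_i/\eta_i$. It then switches permanently to a fresh copy of Hedge with decreasing step sizes. Before the switch we have $S_i^{(t)}\ge1/3$, so the rule is well defined. By Section C.3, no switch occurs in self-play.

If a switch occurs, the regret up to that point is at most $\frac23p_i/\eta_i+1\le p_i/\eta_i$. The remaining rounds add $O(\sqrt{T\log n_i})$ by the standard guarantee for Hedge [CL06, Chapter 2]. ∎
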